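# Products of random features and the approximation power of three-layer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of unit norm in the reproducing kernel Hilbert space (RKHS) of a Neural Network Gaussian Process (NNGP) kernel can be approximated to accuracy $\varepsilon$, under any input distribution, by one hidden layer of about $\varepsilon^{-2}$ neurons. This is the Monte Carlo rate of Barron's theorem. We prove that a second hidden layer halves the exponent without a curse of dimensionality. On the unit sphere of $\mathbb R^n$, $\tilde O(\sqrt n/\varepsilon)$ sigmoid neurons suffice for the NNGP kernel of a smooth or ReLU network of any depth. For the ReLU neural tangent kernel and the Laplace kernel, $\tilde O(n/\varepsilon)$ suffice. The first layer is random and does not depend on the target, and the other weights come from one linear regression.

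Both exponents are optimal among bounds that are polynomial in $n$. One hidden layer needs the exponent 2 for any activation and any weights. With polynomially bounded weights, no fixed depth improves on the exponent 1. The proof rests on an identity that makes the error reductions of the Nyström method and of random Fourier features multiply.

## 1 Introduction

Wide neural networks (NNs) with random weights give rise to two kernels, the NNGP kernel [Neal, 1996] and the neural tangent kernel (NTK) [Jacot et al., 2018]. Balls in the RKHSs of these kernels, like balls in the Barron space [Barron, 1993], are standard examples of classes that NNs approximate in high dimension. In both cases one writes the target as an average of neurons and samples from this average. For any input distribution, $M$ samples give an error $O(M^{-1/2})$ [Rahimi and Recht, 2008].

Daniely et al. [2016] and Takhanov [2024] extended this theory to several layers. They showed that a random multi-layer representation with a trained last layer approximates the unit ball $B_{\mathcal H_K}$ of the NNGP space. Their networks have about $\varepsilon^{-4}$ neurons. Takhanov also proved that for the Gaussian, cosine and sine activations the ball $B_{\mathcal H_K}$ is bounded in the Barron space. He asked how one could improve on Barron's approximation for such activations by a simple method that needs no optimization.

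These results leave open whether depth helps at all on the class that is naturally attached to a deep architecture. How many neurons does a multi-layer network really need to approximate $B_{\mathcal H_K}$?

We determine the exponent. Two hidden layers need only $\tilde O(\sqrt n/\varepsilon)$ neurons, for every distribution on the sphere (Theorem 4). The exponent 1 persists for all smooth non-polynomial activations (Theorem 5). With more layers, it also holds in the uniform norm and for ReLU networks (Theorem 6). Theorem 7 gives matching lower bounds on the exponents.

The construction uses two groups of first-layer neurons. One group is attached to $m$ unlabeled data points, and the other to $T$ Gaussian directions. Alone, these groups give squared errors of about $1/m$ and $1/T$. We show that their pairwise products give a squared error of about $1/(mT)$. A linear combination of such products is a quadratic form, and a second hidden layer evaluates it with two neurons per eigenvector.

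**Related work.** For one hidden layer, eigenvalue decay or smoothness improves the Monte Carlo rate in a fixed dimension [Bach, 2017, Siegel and Xu, 2024, He et al., 2026]. Theorem 7 shows that on $B_{\mathcal H_K}$ such gains cannot persist as the dimension grows. Deep ReLU networks square the classical rates for smooth functions, but with constants exponential in the dimension [Lu et al., 2021]. Exponential depth separations [Eldan and Shamir, 2016] concern functions of very large RKHS norm. The RKHS of a ReLU network essentially does not depend on depth [Bietti and Bach, 2021, Chen and Xu, 2021]. Square-root savings are known for polynomial evaluation [Paterson and Stockmeyer, 1973] and for memorization [Yun et al., 2019]. For $B_{\mathcal H_K}$, we know of no earlier bound that is polynomial in $n$ and has an exponent below 2.

The closest earlier idea is due to Daniely [2020]. If a kernel has the factor $x^\top y$ and the data are nearly isotropic, he reduces the variance of random features by a factor $n$. Our variance computation generalizes his. The new step is to produce, for any distribution, a factor that gives an arbitrarily large reduction. It is built from the Nyström method [Williams and Seeger, 2001].

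## 2 Preliminaries and notations

The domain is the unit sphere $\mathbb S=\mathbb S^{n-1}\subset\mathbb R^n$, $n\ge2$. The letter $\mu$ denotes a Borel probability measure on $\mathbb S$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mathbb S,\mu)$. The coordinates of $x$ are $x_1,\dots,x_n$, and we set $x_0=1$.

For a Mercer kernel $K$, we denote its RKHS by $\mathcal H_K$, the unit ball of the RKHS by $B_{\mathcal H_K}$, and its integral operator on $L_2(\mathbb S,\mu)$ by $\mathrm O_K$. We write $K\preceq K'$ if $K'-K$ is positive semidefinite. In that case $B_{\mathcal H_K}\subseteq B_{\mathcal H_{K'}}$ [Aronszajn, 1950]. The natural map from $\mathcal H_K$ to $L_2(\mathbb S,\mu)$ has squared norm $\|\mathrm O_K\|$, so for complex $c_a$,

$$\Big\|\sum_a c_aK(\cdot,y_a)\Big\|_\mu^2\le\|\mathrm O_K\|\sum_{a,a'}c_a\bar c_{a'}K(y_a,y_{a'}).\tag{1}$$

Throughout, $0<\varepsilon\le\frac12$ and $\Lambda=\log(n/\varepsilon)$. Both $U\ll V$ and $U=O(V)$ mean $|U|\le CV$, and $\tilde O(V)$ means $O(V\Lambda^C)$. A quantity is *polynomially bounded* if it is at most $(n/\varepsilon)^C$. Constants are universal unless stated otherwise. All proofs are collected in the Appendix.

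## 3 Feed-forward neural networks and associated kernels

A network with $L$ hidden layers, or an $(L+1)$-NN, computes $\alpha^{(0)}=x$ and $\alpha^{(h)}=\sigma(W^{(h)}\alpha^{(h-1)}+b^{(h)})$ for $h\le L$, and outputs an affine function of $\alpha^{(L)}$. We count its hidden neurons, and we include the biases among its weights. The sigmoid is $\sigma_0(u)=1/(1+e^{-u})$. Sigmoid and tanh networks compute the same functions.

The NNGP kernels are defined by $\Sigma^{(0)}(x,y)=x^\top y$ and $\Sigma^{(h+1)}(x,y)=\mathbb E[\sigma(F(x))\sigma(F(y))]$, where $F$ is a centered Gaussian field with covariance $\Sigma^{(h)}$. On the sphere they have the form

$$K(x,y)=\kappa(x^\top y),\qquad \kappa(u)=\sum_{k\ge0}a_ku^k,\quad a_k\ge0,\quad\kappa(1)<\infty,\tag{2}$$

where $\kappa$ does not depend on $n$. We compare them with the Gaussian kernels

$$g_t(x,y)=e^{-t\|x-y\|^2/2}=e^{t(x^\top y-1)}.$$

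**Definition 1.** A kernel $K$ has *order $\beta>0$ with constant $A$* if $K\preceq A^2\int g_\tau\,d\pi(\tau)$ for a measure $\pi$ on $[1,\infty)$ such that $\pi([s,\infty))\le s^{-\beta}$ for all $s\ge1$.

**Lemma 1.** *A kernel (2) has order $\beta$, with a constant independent of $n$, if $\sup_k k^{1+\beta}a_k<\infty$ or $\sum_k k^{\beta+1/2}a_k<\infty$. In particular, for every depth:*

*(a) the NNGP kernel has order $\frac32$ if $\sigma'$ and $\sigma''$ are bounded, or if $\sigma$ is the ReLU. Gaussian kernels also have order $\frac32$;*

*(b) the NNGP kernel of any Lipschitz activation, the ReLU NTK and the Laplace kernel have order $\frac12$.*

Part (a) covers all activations allowed in the multi-layer theorem of Takhanov [2024].

## 4 Main results

We start with an identity for the Gaussian kernel. Fix landmarks $z_1,\dots,z_m\in\mathbb S$, $m\ge2$. For $t\ge0$ let

$$G_t=[g_t(z_i,z_j)]_{i,j}+I_m,\qquad k_t(x)=[g_t(z_i,x)]_i,\qquad b_t(x)=G_t^{-1}k_t(x).$$

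Define the regularized Nyström kernel $N_t$ and a second kernel $R_t$ of finite rank by

$$N_t(x,y)=k_t(x)^\top G_t^{-1}k_t(y),$$

$$R_t(x,y)=\sum_{i,j}(G_t)_{ij}\,b_{t,i}(x)\,b_{t,j}(y)\,(x-z_i)^\top(y-z_j).$$

**Theorem 1.** *The kernels $R_t$ are positive semidefinite, and for every $\tau\ge0$,*

$$\frac m{m+1}\,g_\tau(x,y)=N_\tau(x,y)+\int_0^\tau R_t(x,y)\,g_{\tau-t}(x,y)\,dt.\tag{3}$$

Thus the part of the kernel that the Nyström method misses still has a Gaussian factor, which can be sampled. This resembles the factorization of kernels of invariant subspaces in complete Nevanlinna–Pick spaces [McCullough and Trent, 2000], although our proof is a direct differentiation. The identity is useful because the other factor is small as an operator.

**Theorem 2.** *Let $z_1,\dots,z_m\sim\mu$ be independent. Then for $t\ge0$ and $\tau\ge1$,*

$$\mathbb E\|\mathrm O_{g_t-N_t}\|\ll\frac{\log m}m,\qquad \mathbb E\int_0^\tau\|\mathrm O_{R_t}\|\,dt\ll\frac{\min(\tau,n)\log^3(m\tau)}m.$$

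Bounds of the first kind are known [Rudi et al., 2015], and we include a short proof. The second bound is the main estimate of the paper.

Now let $w_1,\dots,w_T\sim\mathcal N(0,I_n)$ be independent of each other and of the landmarks. A *product feature* is a function

$$x_l\,g_t(z_i,x)\cdot\cos(\omega\,w_j^\top x+\varphi),\qquad 0\le l\le n,\quad 0\le t\le\tau,\quad 0\le\omega\le\sqrt\tau.\tag{4}$$

A *superposition* is an integral of product features against a signed measure on the parameters. Its *mass* is the total variation of this measure. Replacing $g_{\tau-t}$ in (3) by random Fourier features [Rahimi and Recht, 2007] gives part (b) of the next theorem.

**Theorem 3.** *Let $\tau\ge1$, let the landmarks be as in Theorem 2, and let $f=\sum_ac_ag_\tau(\cdot,y_a)$ be a finite sum with norm $\|f\|$ in $\mathcal H_{g_\tau}$.*

*(a) There is a linear combination $f^N$ of the functions $g_\tau(z_i,\cdot)$, of mass at most $m\|f\|$, such that $\mathbb E\|f-f^N\|_\mu^2\ll\frac{\log m}m\|f\|^2$.*

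*(b) There is a superposition $\hat f$ of expected mass $O(nm\sqrt\tau\|f\|)$ such that*

$$\mathbb E\|f-\hat f\|_\mu^2\ll\frac{\min(\tau,n)\log^3(m\tau)}{mT}\,\|f\|^2.$$

The left factors in (4) can all be approximated with about $mn$ sigmoid neurons, and the right factors with about $T\sqrt\tau$. Balancing these two costs at each dyadic scale of $\tau$ gives the main theorem.

**Theorem 4.** *Let $K$ have order $\beta\in[\frac12,\frac32]$ with constant $A$, and let $\mu$ be arbitrary. There is a random layer $\alpha(x)=\sigma_0(Wx+b)$ of*

$$M=\tilde O\big(n^{(5-2\beta)/4}\,\varepsilon^{-1}\big)$$

*neurons, built from independent samples of $\mu$ and $\mathcal N(0,I_n)$, with the following property. For each $f$ with $A\|f\|_{\mathcal H_K}\le1$, with probability at least $0.9$ there is a symmetric matrix $Q$ such that*

$$\|f-\alpha^\top Q\,\alpha\|_\mu\le\varepsilon.$$

*On the same event, a sigmoid 3-NN with first layer $\alpha$, a second hidden layer of $2M$ neurons and polynomially bounded weights approximates $f$ within $\varepsilon$.*

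**Remark 1.** Suppose we want an error $\varepsilon$ for a general $f$. Up to logarithms and the constant $A$, the kernels of Lemma 1(a) require $\sqrt n\,\|f\|_{\mathcal H_K}/\varepsilon$ neurons, and those of Lemma 1(b) require $n\|f\|_{\mathcal H_K}/\varepsilon$. The Monte Carlo bound is $\|f\|^2_{\mathcal H_K}/\varepsilon^2$.

**Remark 2.** The matrix $Q$ enters linearly, so the best $Q$ solves a least squares problem. The second layer is read off from the eigenvectors of $Q$. The saving concerns neurons only: for $\beta=\frac32$ the network has $\tilde O(n/\varepsilon^2)$ weights in its second layer, about as many as a 2-NN with $\varepsilon^{-2}$ neurons has in its first.

The exponent does not depend on the choice of the sigmoid.

**Theorem 5.** *Let $\sigma\in C^\infty(\mathbb R)$ be non-polynomial, and let $K$ have order $\frac32$. Then Theorem 4 holds with the activation $\sigma$ and $M=\tilde O(n/\varepsilon)$, except for the bound on the weights.*

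The networks above depend on $\mu$. Since the bound holds for every $\mu$, the minimax argument behind boosting [Freund, 1995] removes this dependence.

**Theorem 6.** *Let $K$ and $f$ be as in Theorem 4. There is a sigmoid network $\tilde f$ with four hidden layers, $\tilde O(n^{(9-2\beta)/4}\varepsilon^{-1})$ neurons and polynomially bounded weights such that $\sup_{\mathbb S}|f-\tilde f|\le\varepsilon$. The same holds for a ReLU network with $\tilde O(1)$ hidden layers.*

### 4.1 Optimality of the exponents

A ridge function is a function $x\mapsto\phi(w^\top x)$, where $\|w\|=1$ and $\phi$ is any bounded measurable function on $[-1,1]$. In this subsection, constants may depend on $k$ and $a_k$.

**Theorem 7.** *Let $K$ be of the form (2) with $a_k>0$ for some $k\ge1$. Let $\mu$ be uniform, let $n$ be large, and put*

$$\varepsilon=\frac14\Big(\frac{a_k\,k!}{n(n+2)\cdots(n+2k-2)}\Big)^{1/2},$$

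*so that $\varepsilon$ is of order $n^{-k/2}$. Suppose that a class $\mathcal F$ approximates every $f\in B_{\mathcal H_K}$ within $\varepsilon$ in $L_2(\mathbb S,\mu)$.*

*(a) If $\mathcal F$ consists of sums of $M$ ridge functions, then $M\gg\varepsilon^{-2}/n$.*

*(b) Let $\sigma$ be 1-Lipschitz with $|\sigma(0)|\le1$. If $\mathcal F$ consists of networks with at most $L$ hidden layers, at most $M$ neurons and weights bounded by $B\ge2$, then*

$$(M+n)^2L\log\frac{B(M+n)}\varepsilon\gg\varepsilon^{-2}.$$

*(c) If $k=3$ and $\mathcal F$ consists of quadratic forms in $M$ ridge functions, then $M\gg\sqrt n/\varepsilon$.*

Parts (a) and (c) use the sign-counting method of Maiorov [1999]. In both, the ridge functions may depend on the target. Part (c) shows that, for quadratic forms, even the factor $\sqrt n$ in Theorem 4 is necessary.

Let $\gamma_L$ be the infimum of all $\gamma$ with the following property. For some $C$ and all $n,\mu,\varepsilon$, every $f\in B_{\mathcal H_K}$ is approximated within $\varepsilon$ by a sigmoid network with at most $L$ hidden layers, at most $Cn^C\varepsilon^{-\gamma}$ neurons and weights bounded by $(n/\varepsilon)^C$.

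**Corollary 1.** *For each kernel listed in Lemma 1 whose $\kappa$ is not a polynomial,*

$$\gamma_1=2,\qquad\gamma_2=\gamma_3=\dots=1.$$

This applies to the NNGP kernel, of any depth, of every non-polynomial Lipschitz activation.

### 4.2 A comparison with Barron's theorem

For the Gaussian, cosine and sine activations, the ball $B_{\mathcal H_{\Sigma^{(1)}}}$ is bounded in the Barron space [Takhanov, 2024]. The usual random features bound therefore adds nothing to Barron's rate $M^{-1/2}$ for them. Theorem 5 applies to all three activations and gives the rate $\tilde O(n/M)$, using only sampling and linear regression. This answers Takhanov's question if one more layer is allowed. By Theorem 7(a), that layer is necessary for any improvement of the exponent with constants polynomial in $n$.

## 5 Conclusions

On the sphere, the RKHS balls of the standard neural kernels need about $\varepsilon^{-2}$ neurons with one hidden layer and about $\varepsilon^{-1}$ with two or more, up to factors polynomial in the dimension and in $\log(1/\varepsilon)$. The optimal exponent is attained by a quadratic form in random neurons.

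Three questions remain open. We do not know whether two hidden ReLU layers attain the exponent 1, whether general 3-NNs need the factor $\sqrt n$, or whether the whole Barron ball has the exponent 1 with constants polynomial in $n$.

## References

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

Y. Chen, E. Epperly, J. Tropp and R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 78, 2025.

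A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

Y. Freund. Boosting a weak learning algorithm by majority. *Inform. and Comput.*, 121, 1995.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1, 1993.

X. He, H. Lao, X. Lu and S. Zhang. Phase transition from random features to fully trainable networks. arXiv:2610.31663, 2026.

A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

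J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 99, 1999.

S. McCullough and T. Trent. Invariant subspaces and Nevanlinna–Pick kernels. *J. Funct. Anal.*, 178, 2000.

R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2, 1973.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

A. Rahimi and B. Recht. Uniform approximation of functions with random bases. *Allerton Conference*, 2008.

A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

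J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.*, 24, 2024.

R. Takhanov. Multi-layer random features and the approximation power of neural networks. *UAI*, 2024.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

# Appendix

## A Proof of Lemma 1

It suffices to compare Taylor coefficients in $u=x^\top y$. The $k$th coefficient of $g_\tau$ is $e^{-\tau}\tau^k/k!$.

For the first condition, take $d\pi=\beta\tau^{-1-\beta}d\tau$ on $[1,\infty)$. As a function of $\tau$, the coefficient $e^{-\tau}\tau^k/k!$ is a Gamma density with mean $k+1$. It gives probability at least $1/e-1/4>0$ to $[1,4(k+1)]$. So the $k$th coefficient of $\int g_\tau d\pi$ is at least $c_\beta(k+1)^{-1-\beta}$, with $c_\beta>0$.

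For the second condition, the inequality $k!\le e\,k^{k+1/2}e^{-k}$ gives $(x^\top y)^k\preceq e\sqrt k\,g_k$ for $k\ge1$. Also $1\preceq e\,g_1$. It remains to note that $\sum_{k\ge s}\sqrt k\,a_k\le s^{-\beta}\sum_kk^{\beta+1/2}a_k$.

Now write $\Sigma^{(h)}=\kappa_h(x^\top y)$ and $q_h=\kappa_h(1)$, assuming $\sigma\not\equiv0$. Then $\kappa_{h+1}=\chi_h(\kappa_h/q_h)$, where the Taylor coefficients of $\chi_h$ are the squared Hermite coefficients of $\sigma(\sqrt{q_h}\,\cdot)$. Moreover,

$$\chi_h^{(j)}(1)=q_h^j\,\mathbb E\,\sigma^{(j)}(\sqrt{q_h}Z)^2,\qquad Z\sim\mathcal N(0,1)$$

[Daniely et al., 2016]. By the chain rule, $\sum_kka_k<\infty$ if $\sigma$ is Lipschitz, and $\sum_kk^2a_k<\infty$ if $\sigma'$ and $\sigma''$ are bounded. The last sum is also finite for Gaussian kernels.

Chen and Xu [2021] proved that the Taylor coefficients of the Laplace kernel, and of the ReLU NTK $\Theta_L$ of any fixed depth, are $O(k^{-3/2})$. Normalize the ReLU so that $q_h=1$. Then $\Theta_0=u$ and $\Theta_{h+1}=\kappa_{h+1}+\Theta_h\cdot\chi_h'(\kappa_h)$. By induction, $\Theta_L$ dominates $u\kappa_L'(u)$ coefficientwise. Hence the ReLU NNGP kernel has $a_k=O(k^{-5/2})$. The constants in this paragraph depend on the kernel but not on $n$. ∎

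## B Proof of Theorem 1

We drop the index $t$ and denote the derivative in $t$ by a dot. For $1\le l\le n$, let $Z_l=\mathrm{diag}(z_{1l},\dots,z_{ml})$ and $v_l(x)=(x_lI-Z_l)b(x)$. Then

$$R(x,y)=\sum_{l=1}^nv_l(x)^\top G\,v_l(y),\tag{5}$$

so $R$ is positive semidefinite.

From $\dot g(x,y)=(x^\top y-1)g(x,y)$ we get

$$\dot k(x)=\sum_lx_lZ_lk(x)-k(x),\qquad\dot G=\sum_lZ_lGZ_l-G.$$

The second formula is also correct for the summand $I_m$ of $G$, because $\sum_lZ_l^2=I_m$. Using $k=Gb$,

$$\begin{aligned}\dot N(x,y)&=\dot k(x)^\top b(y)+b(x)^\top\dot k(y)-b(x)^\top\dot G\,b(y)\\&=\sum_lb(x)^\top\big(x_lGZ_l+y_lZ_lG-Z_lGZ_l\big)b(y)-N(x,y).\end{aligned}$$

Expanding (5) shows that the sum over $l$ equals $x^\top y\,N(x,y)-R(x,y)$. Thus $\dot N=(x^\top y-1)N-R$, and therefore

$$\frac d{dt}\big(N_t\,g_{\tau-t}\big)=-R_t\,g_{\tau-t}.$$

Integrate over $[0,\tau]$, and use $g_0=1$ and $N_0=\mathbf 1^\top(\mathbf 1\mathbf 1^\top+I_m)^{-1}\mathbf 1=\frac m{m+1}$. ∎

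## C Proof of Theorem 2: the operator norm of $R_t$

Fix $t$. Let $\Phi(x)=g_t(x,\cdot)\in\mathcal H_{g_t}$ and $\lambda=\|\mathrm O_{g_t-N_t}\|$. The first lemma adds one landmark at a time, as in the analysis of randomly pivoted Cholesky [Chen et al., 2025].

**Lemma 2.** *For independent landmarks drawn from $\mu$, we have $\mathbb E\lambda\le2e\lceil\log m\rceil/m$.*

*Proof.* Put $\phi_0=\Phi$ and $\phi_j=B_j\phi_{j-1}$, where $B_j=(I+u_ju_j^\top)^{-1/2}$ and $u_j=\phi_{j-1}(z_j)$. Then $\|\phi_j(x)\|\le1$. By induction,

$$\langle\phi_j(x),\phi_j(y)\rangle=\Big\langle\Phi(x),\Big(I+\sum_{i\le j}\Phi(z_i)\Phi(z_i)^\top\Big)^{-1}\Phi(y)\Big\rangle.$$

For $j=m$ this is $g_t-N_t$, by Woodbury's identity. So $\lambda=\|C_m\|$, where $C_j=\int\phi_j\phi_j^\top d\mu$. These operators satisfy $C_j=B_jC_{j-1}B_j$ and $\mathrm{tr}\,C_j\le1$.

Let $q=\lceil\log m\rceil$, and abbreviate $C=C_{j-1}$, $B=B_j$, $u=u_j$. For a unit vector $\xi$ we have $\|B\xi\|\le1$, so Jensen's inequality gives $\langle B\xi,CB\xi\rangle^{q+1}\le\langle B\xi,C^{q+1}B\xi\rangle$. Sum over an eigenbasis of $BCB$ and use $B^2\preceq I-\frac12uu^\top$:

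$$\mathrm{tr}\,C_j^{q+1}\le\mathrm{tr}(C^{q+1}B^2)\le\mathrm{tr}\,C^{q+1}-\tfrac12u^\top C^{q+1}u.$$

The mean of $u^\top C^{q+1}u$ over $z_j$ is $\mathrm{tr}\,C^{q+2}$. By Hölder's inequality and $\mathrm{tr}\,C\le1$, this is at least $(\mathrm{tr}\,C^{q+1})^{1+1/q}$.

By Jensen's inequality again, the numbers $\eta_j=\mathbb E\,\mathrm{tr}\,C_j^{q+1}$ satisfy $\eta_j\le\eta_{j-1}(1-\frac12\eta_{j-1}^{1/q})$. It follows that $\eta_j^{-1/q}\ge\eta_{j-1}^{-1/q}+\frac1{2q}$, and so $\eta_m\le(2q/m)^q$. Finally,

$$\mathbb E\lambda\le\eta_m^{1/(q+1)}\le\frac{2q}m\,m^{1/(q+1)}\le\frac{2eq}m.\qquad∎$$

The second lemma is deterministic. It was suggested by the gradient estimate of Hamilton [1993] for bounded positive solutions of the heat equation.

**Lemma 3.** *For any landmarks and $t>0$, we have $\|\mathrm O_{R_t}\|\le4(m+1)$ and*

$$\|\mathrm O_{R_t}\|\ll\frac{\min(t,n)+\log m}t\Big(\lambda+\frac1m\Big).$$

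*Proof.* We work in $\mathcal H_{g_t}\oplus\mathbb R^m$. Let $\Psi(x)=(\Phi(x),0)$ and $\Psi_i=(\Phi(z_i),e_i)$, where $e_i$ are the standard basis vectors. The Gram matrix of the $\Psi_i$ is $G$. The vectors

$$r(x)=\Psi(x)-\sum_ib_i(x)\Psi_i$$

satisfy $\langle r(x),r(y)\rangle=g_t(x,y)-N_t(x,y)$. In particular, $\|b(x)\|\le\|r(x)\|\le1$. Since $\|G\|\le m+1$, formula (5) gives

$$R(x,x)\le(m+1)\sum_ib_i(x)^2\|x-z_i\|^2\le4(m+1).$$

This proves the first bound.

Now fix a real $u$ with $\|u\|_\mu=1$. Put

$$\bar b=\int ub\,d\mu,\qquad\bar v_l=\int uv_l\,d\mu,\qquad\nu=u\mu-\sum_i\bar b_i\delta_{z_i}.$$

We must bound $\langle u,\mathrm O_Ru\rangle=\sum_l\bar v_l^\top G\bar v_l$. Since $\int ur\,d\mu=(\int\Phi\,d\nu,-\bar b)$, we have

$$\iint g_t\,d\nu\,d\nu+\|\bar b\|^2\le\lambda,\qquad\|\nu\|_{\rm TV}^2\le(1+\sqrt{m\lambda})^2\le2(1+m\lambda).\tag{6}$$

*Case $t\le n$.* By the definitions,

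$$\sum_iv_{l,i}(x)\Psi_i=-x_lr(x)+\Big(x_l\Psi(x)-\sum_iz_{il}b_i(x)\Psi_i\Big).$$

Integrate against $u\mu$. The left side then has squared norm $\bar v_l^\top G\bar v_l$. The first term on the right has squared norm at most $\lambda\|ux_l\|_\mu^2$, and the second becomes $(\int y_l\Phi(y)\,d\nu(y),-Z_l\bar b)$. Summing over $l$ and using $\|\bar b\|^2\le\lambda$ gives

$$\langle u,\mathrm O_Ru\rangle\le4\lambda+2\iint y^\top y'\,g_t(y,y')\,d\nu(y)\,d\nu(y').$$

Let $X$ be Poisson with mean $t$, and let $Y=\iint(y^\top y')^X\,d\nu\,d\nu\ge0$. Expanding $g_t$ in powers of $y^\top y'$ shows that $\mathbb EY=\iint g_t\,d\nu\,d\nu$, and that the double integral in the last display equals $t^{-1}\mathbb E[XY]$.

*Case $t>n$.* The $j$th entry of $Gv_l(x)$ is $x_lg_t(z_j,x)-\sum_iG_{ji}z_{il}b_i(x)$. Subtract $z_{jl}(k(x)-Gb(x))_j$, which is zero, to get

$$(Gv_l(x))_j=(x_l-z_{jl})g_t(z_j,x)-\sum_i(z_{il}-z_{jl})G_{ji}b_i(x).$$

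The term $i=j$ vanishes, so $G_{ji}$ may be replaced by $g_t(z_j,z_i)$. Let $w\sim\mathcal N(0,I_n)$ and $\hat\nu(w)=\int e^{\mathrm i\sqrt t\,w^\top y}d\nu(y)$. We use the Gaussian identity $\mathbb E[w_le^{\mathrm i\sqrt t\,w^\top h}]=\mathrm i\sqrt t\,h_le^{-t\|h\|^2/2}$, where $w_l$ is the $l$th coordinate of $w$. It gives

$$(G\bar v_l)_j=\int(y_l-z_{jl})g_t(z_j,y)\,d\nu(y)=\frac1{\mathrm i\sqrt t}\,\mathbb E\big[w_l\,\hat\nu(w)\,e^{-\mathrm i\sqrt t\,w^\top z_j}\big].$$

Multiply by $\bar v_{l,j}$, sum over $j$, and apply the Cauchy–Schwarz inequality:

$$\bar v_l^\top G\bar v_l\le t^{-1/2}\big(\mathbb E\,w_l^2|\hat\nu(w)|^2\big)^{1/2}\big(\bar v_l^\top(G-I)\bar v_l\big)^{1/2}.$$

Hence $\bar v_l^\top G\bar v_l\le t^{-1}\mathbb E\,w_l^2|\hat\nu(w)|^2$. Summing over $l$ gives $\langle u,\mathrm O_Ru\rangle\le t^{-1}\mathbb E[XY]$ with $X=\|w\|^2$ and $Y=|\hat\nu(w)|^2$. Again $\mathbb EY=\iint g_t\,d\nu\,d\nu$.

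*Conclusion.* Let $d=\min(t,n)$. In both cases $\mathbb Ee^{X/4}\le e^{d/2}$. By (6), $\mathbb EY\le\lambda$ and $0\le Y\le2(1+m\lambda)$. Put $\theta=2d+4\log m$. The inequality $a_+\le2e^{a/4}$ gives $\mathbb E(X-\theta)_+\le2/m$. Therefore

$$\mathbb E[XY]\le\theta\lambda+2(1+m\lambda)\cdot\frac2m\ll(d+\log m)\Big(\lambda+\frac1m\Big).$$

The extra term $4\lambda$ of the first case equals $4d\lambda/t$, so it also obeys the claimed bound. ∎

*Proof of Theorem 2.* The first inequality is Lemma 2. For the second, the interval $[0,m^{-2}]$ contributes $O(1/m)$, by the first bound of Lemma 3. On $[m^{-2},\tau]$ the two lemmas give

$$\mathbb E\|\mathrm O_{R_t}\|\ll\frac{\min(\tau,n)+\log m}t\cdot\frac{\log m}m,$$

and the integral of $1/t$ over this interval is $\log(m^2\tau)$. ∎

## D Proof of Theorem 3

(a) Let $f^N=\sum_ac_aN_\tau(\cdot,y_a)=k_\tau(\cdot)^\top G_\tau^{-1}[f(z_i)]_i$. Since $G_\tau\succeq I$ and $|f(z_i)|\le\|f\|$, its mass is at most $m\|f\|$. We have $0\preceq g_\tau-N_\tau\preceq g_\tau$, so (1) gives $\|f-f^N\|_\mu^2\le\|\mathrm O_{g_\tau-N_\tau}\|\,\|f\|^2$. Now apply Theorem 2.

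(b) Fix the landmarks. For $t\in[0,\tau]$ and $w\in\mathbb R^n$, put $d_a=c_ae^{-\mathrm i\sqrt{\tau-t}\,w^\top y_a}$ and

$$h_{t,w}=\sum_ad_aR_t(\cdot,y_a),\qquad H_{t,w}^2=\sum_{a,a'}d_a\bar d_{a'}R_t(y_a,y_{a'}).$$

Define

$$F_w(x)=\mathrm{Re}\int_0^\tau h_{t,w}(x)\,e^{\mathrm i\sqrt{\tau-t}\,w^\top x}\,dt,\qquad\hat f=\frac{m+1}m\Big(f^N+\frac1T\sum_{j=1}^TF_{w_j}\Big).$$

For $w\sim\mathcal N(0,I_n)$ we have $\mathbb Ee^{\mathrm i\sqrt{\tau-t}\,w^\top(x-y)}=g_{\tau-t}(x,y)$. Thus (3) shows that the mean of $\hat f$ over $w_1,\dots,w_T$ is $f$. It also shows that

$$\mathbb E_w\int_0^\tau H_{t,w}^2\,dt=\sum_{a,a'}c_ac_{a'}\Big(\frac m{m+1}g_\tau-N_\tau\Big)(y_a,y_{a'})\le\|f\|^2.\tag{7}$$

By Minkowski's inequality and (1), $\|F_w\|_\mu\le\int_0^\tau\|\mathrm O_{R_t}\|^{1/2}H_{t,w}\,dt$. The Cauchy–Schwarz inequality, (7) and the independence of the $w_j$ now give

$$\mathbb E_{w_1,\dots,w_T}\|f-\hat f\|_\mu^2\le\frac4T\,\mathbb E_w\|F_w\|_\mu^2\le\frac{4\|f\|^2}T\int_0^\tau\|\mathrm O_{R_t}\|\,dt.$$

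Averaging over the landmarks and applying Theorem 2 proves the error bound.

It remains to write $\hat f$ as a superposition. Let $\zeta_l=\sum_ad_av_l(y_a)\in\mathbb C^m$ for $1\le l\le n$, and let $\zeta_0=-G^{-1}\sum_{l\ge1}Z_lG\zeta_l$. By (5),

$$h_{t,w}(x)=\sum_{l=0}^nx_l\,k_t(x)^\top\zeta_l,\qquad H_{t,w}^2=\sum_{l\ge1}\zeta_l^*G\zeta_l.$$

Since $I\preceq G\preceq(m+1)I$, we have $\|\zeta_l\|\le H_{t,w}$ for $l\ge1$, and $\|\zeta_0\|\le n\sqrt{m+1}\,H_{t,w}$. So $F_w$ is a superposition of the features (4), of mass $O(nm\int_0^\tau H_{t,w}\,dt)$. By (7), the expected mass is $O(nm\sqrt\tau\|f\|)$. The function $f^N$ uses the features with $l=0$ and $\omega=\varphi=0$. ∎

## E Proof of Theorem 4

We first approximate the two factors of (4) by sigmoid neurons that do not depend on the continuous parameters $t,\omega,\varphi$.

**Lemma 4.** *Let $s\ge1$, and let $p\ge2$ be an integer.*

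*(a) For $z\in\mathbb S$ and $0\le l\le n$, there are $O(p\log2s)$ sigmoid neurons whose span contains, for every $t\in[0,2s]$, a function within $O(e^{-p})$ of $x_lg_t(z,x)$ on $\mathbb S$.*

*(b) For $w\in\mathbb R^n$, there are $O(p^2\sqrt s)$ sigmoid neurons with the following property. For all $\omega\in[0,\sqrt{2s}]$ and $\varphi$, their span contains a function that is $O(1)$ everywhere and is within $O(e^{-p})$ of $\cos(\omega w^\top x+\varphi)$ whenever $|w^\top x|\le p$.*

*The weights and coefficients are at most $se^{O(p)}$ in (a), and at most $(1+\|w\|)se^{O(p)}$ in (b).*

*Proof.* (a) Write $g_t(z,x)=e^{-tv}$ with $v=1-z^\top x\in[0,2]$. Cover $[0,2s]$ by $[0,1]$ and dyadic intervals $[r,2r]$. On each interval, interpolate $t\mapsto e^{-tv}$ at $p$ Chebyshev nodes. On $[r,2r]$ the error is at most

$$2\Big(\frac r4\Big)^p\,\frac{v^pe^{-rv}}{p!}\le2\cdot4^{-p},$$

and on $[0,1]$ it is at most $4\cdot4^{-p}$. The absolute values of the interpolation coefficients sum to $O(\log p)$.

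For a node $t'$, put $a=t'(z^\top x-1)\le0$ and $\delta=e^{-2p}$. For $a'\le1$ we have $\sigma_0(a'+2\log\delta)=\delta^2e^{a'}+O(\delta^4)$. Hence

$$x_le^a=\delta^{-3}\big[\sigma_0(a+\delta x_l+2\log\delta)-\sigma_0(a+2\log\delta)\big]+O(\delta).$$

So two neurons per node suffice.

(b) The function $\psi(v)=\sigma_0(v+\frac12)-\sigma_0(v-\frac12)$ satisfies $0<\psi(v)\ll e^{-|v|}$. Its Fourier transform is $\widehat\psi(\theta)=2\pi\sin(\theta/2)/\sinh(\pi\theta)$, which is bounded away from zero on $[-1,1]$. For $|\theta|\le1$, Poisson summation gives

$$\frac1p\sum_{k\in\mathbb Z}\psi\Big(v-\frac kp\Big)e^{\mathrm i\theta k/p}=\sum_{j\in\mathbb Z}\widehat\psi(\theta+2\pi pj)\,e^{\mathrm i(\theta+2\pi pj)v}=\widehat\psi(\theta)e^{\mathrm i\theta v}+O(e^{-p}).$$

Keep only the $O(p^2\sqrt s)$ terms with $|k|/p\le\sqrt{2s}\,p+p$. The truncated sum is $O(1)$ everywhere, and the discarded part is $O(e^{-p})$ for $|v|\le\sqrt{2s}\,p$. Substitute $v=\sqrt{2s}\,w^\top x$ and $\theta=\omega/\sqrt{2s}$, multiply by $e^{\mathrm i\varphi}/\widehat\psi(\theta)$, and take the real part. ∎

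*Proof of Theorem 4.* It suffices to reach an error $O(\varepsilon\Lambda^{5/2})$, since we can then replace $\varepsilon$ by $c\varepsilon/\Lambda^3$ with a small constant $c$. By Definition 1 we may assume that $K=\int g_\tau d\pi$ and $\|f\|_{\mathcal H_K}\le1$. Since $K(x,x)\le1$, by density we may also assume that $f=\sum_ac_aK(\cdot,y_a)$ is a finite sum.

Put $f_\tau=\sum_ac_ag_\tau(\cdot,y_a)$, and let $\|f_\tau\|$ be its norm in $\mathcal H_{g_\tau}$. Then $f=\int f_\tau\,d\pi$ and $\int\|f_\tau\|^2d\pi\le1$. By the Cauchy–Schwarz inequality,

$$\int_{[s,\infty)}\|f_\tau\|\,d\pi(\tau)\le s^{-\beta/2}.\tag{8}$$

*Step 1: sampling.* Let $P=n^{(5-2\beta)/4}/\varepsilon$. Consider the $O(\Lambda)$ scales $s=1,2,4,\dots$ with $s\le\varepsilon^{-4}$. By (8), the values of $\tau$ outside the intervals $[s,2s)$ contribute at most $\varepsilon$ to $|f|$, and we discard them. For each scale we draw one sample and use it for all $\tau\in[s,2s)$.

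If $P\ge\max(n,\sqrt s)$, take $m=\lceil2P/n\rceil$ and $T=\lceil P/\sqrt s\rceil$, and replace $f_\tau$ by $\hat f_\tau$. By Theorem 3(b), (8) and Minkowski's inequality, the mean squared error of this scale is

$$\ll s^{-\beta}\min(s,n)\,\Lambda^3\,\frac{n\sqrt s}{P^2}\le\varepsilon^2\Lambda^3.$$

Here we used $\min(s,n)\le s^{\beta-1/2}n^{3/2-\beta}$.

Otherwise, take $m=\lceil P\rceil$ and replace $f_\tau$ by $f_\tau^N$. The mean squared error is $O(s^{-\beta}\Lambda/P)$, and we claim that $s^{-\beta}/P\le\varepsilon^2$. If $P<\sqrt s$, then $s^{-\beta}/P\le P^{-2}\le\varepsilon^2$. If $P<n$, then $P^2\ge n/\varepsilon^2>P/\varepsilon^2$, so $1/P<\varepsilon^2$.

Let $\hat f$ be the sum over the scales of the resulting integrals against $\pi$. Let $J$ be the total number of vectors $w_j$, and put $p=\lceil C\Lambda\rceil$ with a large constant $C$. By Markov's inequality and the Gaussian tail bound, with probability at least $0.9$ all of the following hold:

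1. $\|f-\hat f\|_\mu\ll\varepsilon\Lambda^{5/2}$.
2. The mass of $\hat f$ and all the norms $\|w_j\|$ are polynomially bounded, with an exponent independent of $C$.
3. The set $\mathcal B=\{x:|w_j^\top x|>p\text{ for some }j\}$ has $\mu(\mathcal B)\ll Je^{-p^2/2}$.

*Step 2: the first layer.* For a scale of the first kind, take the neurons of Lemma 4(a) for all $z_i$ and $l$, and those of Lemma 4(b) for all $w_j$. Since $mn\ll P$ and $T\sqrt s\ll P$, there are $O(P\Lambda^2)$ of them. For a scale of the second kind, take the neurons of Lemma 4(a) for all $z_i$ and $l=0$. There are again $O(P\Lambda^2)$ of them. Finally, add one constant neuron, which serves as the right factor for scales of the second kind. This defines $\alpha$, with $M\ll P\Lambda^3$, independently of $f$.

Replace both factors of every product feature in $\hat f$ by their approximations. Each feature changes by $O(e^{-p}+\mu(\mathcal B)^{1/2})$ in $\|\cdot\|_\mu$. By items 2 and 3, $\hat f$ changes by at most $\varepsilon$ if $C$ is large. The result is an integral of products of two linear forms in $\alpha$. It therefore equals $\alpha^\top Q\alpha$ for a symmetric $Q$ with polynomially bounded entries.

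*Step 3: the second layer.* Write $\alpha^\top Q\alpha=\sum_{i\le M}\lambda_i(q_i^\top\alpha)^2$ with orthonormal $q_i$, so that $|q_i^\top\alpha|\le\sqrt M$. Since $\sigma_0''(1)\ne0$,

$$u^2=\frac{\sigma_0(1+\delta u)+\sigma_0(1-\delta u)-2\sigma_0(1)}{\delta^2\sigma_0''(1)}+O(\delta^2u^4).$$

With $1/\delta$ large enough and polynomially bounded, $2M$ neurons reproduce $\alpha^\top Q\alpha$ within $\varepsilon$. ∎

## F Proof of Theorem 5

We repeat the previous proof with $P=n/\varepsilon$ and the scales $s\le\varepsilon^{-4/3}$. By (8) with $\beta=\frac32$, the discarded part is again at most $\varepsilon$. At every scale we use Theorem 3(b) with

$$m=\Big\lceil\frac{2P}{n\sqrt s}\Big\rceil,\qquad T=\Big\lceil\frac P{\sqrt{ns}}\Big\rceil.$$

Since $P\ge n\sqrt s$, rounding changes these numbers by at most a factor 2. Using $\min(s,n)\le\sqrt{sn}$, the mean squared error of a scale is

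$$\ll s^{-3/2}\sqrt{sn}\,\Lambda^3\,\frac{n^{3/2}s}{P^2}=\varepsilon^2\Lambda^3.$$

In place of item 3, we use the event that $\|w_j\|\ll\sqrt{n\Lambda}$ for all $j$.

Next we replace both factors of (4) by polynomials, with uniform error $O(e^{-p})$. For the cosine, a Taylor polynomial in $w_j^\top x$ of degree $O(\sqrt{sn\Lambda}+p)$ suffices. For the Gaussian factor, note that $e^{t(\cos\vartheta-1)}=\mathbb E\cos(S\vartheta)$, where $S$ is the difference of two independent Poisson variables with mean $t/2$. This is a Chebyshev expansion in $\cos\vartheta=z_i^\top x$. By Bernstein's inequality for $S$, it can be truncated at degree $O(\sqrt{sp}+p)$.

A smooth non-polynomial $\sigma$ has a point $b$ at which no derivative vanishes [Pinkus, 1999, proof of Proposition 3.4]. As $\delta\to0$, locally uniformly,

$$\frac1{\delta^k\sigma^{(k)}(b)}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(b+j\delta u)\to u^k.$$

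So $d+1$ fixed neurons approximate all polynomials of degree at most $d$ in one linear form. Also, for $1\le l\le n$, as $\delta'\to0$,

$$\frac{((z+\delta'e_l)^\top x)^{k+1}-(z^\top x)^{k+1}}{(k+1)\delta'}\to x_l(z^\top x)^k.$$

Hence the directions $z_i$, $z_i+\delta'e_l$ and $w_j$ suffice. Each scale uses $\tilde O(mn\sqrt s+T\sqrt{ns})=\tilde O(P)$ neurons. The polynomials involved lie in a bounded subset of a finite-dimensional space, so $\delta'$ and $\delta$ can be chosen independently of $f$. Step 3 is unchanged, with $\sigma$ and $b$ in place of $\sigma_0$ and $1$. ∎

## G Proof of Theorem 6

We may assume that $K=\int g_\tau d\pi$, $\|f\|_{\mathcal H_K}\le1$ and $\varepsilon\le0.01$. It suffices to reach an error $O(\varepsilon)$. We have $|f|\le1$, and the tail bound on $\pi$ gives

$$|f(x)-f(y)|^2\le2\int\min(1,\tau\|x-y\|^2)\,d\pi(\tau)\le4\|x-y\|.$$

Let $\mathcal F$ be the class of 3-NNs that obey the size and weight bounds of Theorem 4. Their Lipschitz constants are polynomially bounded. So there is a finite set $X\subset\mathbb S$, with $\log|X|\ll n\Lambda$, such that moving a point to its nearest point of $X$ changes $f-h$ by at most $\varepsilon$ for every $h\in\mathcal F$.

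By Theorem 4 and Markov's inequality, for every probability measure on $X$ some $h\in\mathcal F$ satisfies $|f-h|\le2\varepsilon$ on a set of measure at least $\frac34$. There are finitely many subsets of $X$, so the minimax theorem applies. It gives a distribution on $\mathcal F$ under which $\Pr(|f(x)-h(x)|\le2\varepsilon)\ge\frac34$ for each $x\in X$.

Draw $h_1,\dots,h_J$ from this distribution, with $J=O(n\Lambda)$. By Hoeffding's inequality and a union bound over $X$, some draw has the following property: at every $x\in\mathbb S$, at least $\frac23$ of the values $h_j(x)$ are within $3\varepsilon$ of $f(x)$.

Two more layers compute an approximate median. Let $H(u)=\sigma_0(u/\varepsilon^2)$ and $\theta_r=-1+r\varepsilon$, and put

$$\tilde f(x)=-1+\varepsilon\sum_{r=1}^{\lceil2/\varepsilon\rceil}H\Big(\frac1J\sum_{j=1}^JH\big(h_j(x)-\theta_r\big)-\frac12\Big).$$

Note that $H(\varepsilon)\ge1-\varepsilon$ and $H(-\varepsilon)\le\varepsilon$. If $f(x)\ge\theta_r+4\varepsilon$, the inner average is at least $\frac23(1-\varepsilon)\ge\frac12+\varepsilon$, so the $r$th summand is at least $1-\varepsilon$. Similarly, the summand is at most $\varepsilon$ if $f(x)\le\theta_r-4\varepsilon$. At most eight values of $r$ satisfy neither condition. Hence $\tilde f=f+O(\varepsilon)$ on $\mathbb S$. The network has four hidden layers and $O(JM+J/\varepsilon)$ neurons, as claimed.

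For the ReLU statement, it suffices to approximate $\sigma_0$ uniformly on $\mathbb R$ within $O(e^{-p})$, $p=C\Lambda$, by a ReLU network with $\tilde O(1)$ neurons and polynomially bounded weights. Indeed, four layers amplify errors by a polynomially bounded factor only.

First clip the argument to $[-p,p]$. The sigmoid is analytic and bounded in the strip $|\mathrm{Im}\,u|\le1$. So on $[-p,p]$ it is within $e^{-p}$ of a Chebyshev sum of degree $O(p^2)$ with bounded coefficients. The product of two bounded numbers can be computed within $\delta$ by $O(\log(1/\delta))$ ReLU neurons with bounded weights [Yarotsky, 2017, Proposition 3]. Evaluating the three-term recurrence for the Chebyshev polynomials with $\delta=e^{-C'p^2}$ gives the required network. Values are carried through layers by the identity $u=u_+-(-u)_+$. ∎

## H Proofs of Theorem 7 and Corollary 1

For $S\subseteq\{1,\dots,n\}$ with $|S|=k$, let $x_S=\prod_{l\in S}x_l$. These $D=\binom nk$ monomials are orthogonal spherical harmonics, and

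$$\|x_S\|_\mu^2=\frac1{n(n+2)\cdots(n+2k-2)}.$$

A function $\sum_Sc_Sx_S$ equals $\langle U,x^{\otimes k}\rangle$ for a symmetric tensor $U$ with $\|U\|^2=\|c\|^2/k!$. Since $a_k(x^\top y)^k\preceq K$, its squared RKHS norm is at most $\|c\|^2/(a_kk!)$. Thus $B_{\mathcal H_K}$ contains the $\|\cdot\|_\mu$-ball of radius $4\varepsilon$ in the span of the $x_S$. Moreover, $D\varepsilon^2\to a_k/16$ as $n\to\infty$.

**Lemma 5.** *Suppose that the vectors $(\langle h,x_S\rangle_\mu)_S$, $h\in\mathcal F$, lie in the image of a polynomial map $\mathbb R^v\to\mathbb R^D$ of degree at most $k+1$. If $\mathcal F$ approximates $B_{\mathcal H_K}$ within $\varepsilon$, then $v\gg D$.*

*Proof.* We use the following bound [Warren, 1968, Goldberg and Jerrum, 1995]: $D$ polynomials of degree at most $d$ in $v\le D$ variables have at most $(8edD/v)^v$ sign patterns in $\{-1,0,1\}^D$. If $v\le cD$ with $c$ small in terms of $k$, this number is less than $e^{D/8}$.

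By Hoeffding's inequality, a uniform $\xi\in\{\pm1\}^D$ differs from a given pattern in at most $D/4$ places with probability at most $e^{-D/8}$. So some $\xi$ differs from every pattern in more than $D/4$ places. The function

$$\frac{4\varepsilon}{\sqrt D}\sum_S\xi_S\frac{x_S}{\|x_S\|_\mu}$$

belongs to $B_{\mathcal H_K}$, and its distance from each $h\in\mathcal F$ exceeds $2\varepsilon$. This is a contradiction. ∎

*Proof of Theorem 7.* (a) By the Funk–Hecke formula, $\langle\phi(w^\top x),x_S\rangle_\mu=c(\phi)\prod_{l\in S}w_l$, where $c(\phi)$ does not depend on $S$. So Lemma 5 applies with $v=M(n+1)$.

(b) There are at most $(M+1)^L$ architectures, each with at most $(M+n+1)^2$ weights. By induction over the layers, changing all weights by at most $\delta$ within $[-B,B]$ changes the output on $\mathbb S$ by at most $\delta(B(M+n))^{O(L)}$. Hence $\mathcal F$ has an $\varepsilon$-net whose cardinality has logarithm $O\big((M+n)^2L\log\frac{B(M+n)}\varepsilon\big)$. The balls of radius $2\varepsilon$ around this net cover a $D$-dimensional ball of radius $4\varepsilon$. Comparing volumes, the net has at least $2^D$ points.

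(c) Let $F(x)=\phi_i(w_i^\top x)\phi_j(w_j^\top x)$, and let $\Pi$ be the orthogonal projection onto $V=\mathrm{span}(w_i,w_j)$. Given $\Pi x$, the vector $x-\Pi x$ is uniform on a sphere in $V^\perp$. Therefore, for some $a\in V$,

$$\int F(x)\,x^{\otimes3}d\mu=\int F(x)\,(\Pi x)^{\otimes3}d\mu-\mathrm{Sym}(a\otimes\Pi)+\mathrm{Sym}(a\otimes I),$$

where $\mathrm{Sym}$ denotes symmetrization.

The number $\langle F,x_S\rangle_\mu$ is an entry of this tensor with three distinct indices, and the last term has no such nonzero entries. The other two terms form a symmetric tensor over $V$. Any such tensor can be written as $\mathrm{Sym}(w_i\otimes w_i\otimes u)+\mathrm{Sym}(w_j\otimes w_j\otimes u')$.

Summing over $i$ and $j$, the coefficients of a quadratic form in $M$ ridge functions are entries of $\sum_{i\le M}\mathrm{Sym}(w_i\otimes w_i\otimes u_i)$ for some $u_i\in\mathbb R^n$. Lemma 5 with $v=2Mn$ gives $M\gg n^2\gg\sqrt n/\varepsilon$. ∎

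*Proof of Corollary 1.* Theorem 4 gives $\gamma_L\le1$ for $L\ge2$. If the proof of Theorem 4 uses $f_\tau^N$ with $m=\lceil\varepsilon^{-2}\rceil$ at every scale, the approximant is linear in $\tilde O(\varepsilon^{-2})$ first-layer neurons. So $\gamma_1\le2$.

Since $\kappa$ is not a polynomial, Theorem 7 applies with arbitrarily large $k$. For its choice of $\varepsilon$, a bound $Cn^C\varepsilon^{-\gamma}$ is $O(\varepsilon^{-\gamma-2C/k})$. We may assume $C\ge1$ and $\gamma\ge0$. Letting $n\to\infty$, part (a) gives $\gamma+2(C+1)/k\ge2$ for $L=1$, and part (b) gives $\gamma+2C/k\ge1$ for every $L$. Letting $k\to\infty$ completes the proof. ∎
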